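# Thompson Sampling for Unsupervised Sequential Selection without Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unsupervised sequential selection (USS), a learner must find the most cost-effective stage of a cascade of tests without ever seeing a label. The logarithmic regret bound for its Thompson Sampling algorithm, USS-TS, assumes that the sampled preferences are transitive. We determine what the algorithm does without this assumption. On every weakly dominant instance without ties, its regret is almost surely bounded, logarithmic or $T^{\alpha+o(1)}$, and we give the criterion, the constant and $\alpha$ in closed form. The exponent comes arbitrarily close to one with three arms under strong dominance. For three arms we also find the exact exponent of the expected regret. We then give a Thompson Sampling algorithm that needs no transitivity. We compute its logarithmic regret constant exactly, and show that it cannot be improved in general. A variant selects the best subset of sensors when there is no cascade.

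## 1 Introduction

Online decision problems differ in how much an action reveals about its loss. A bandit learner sees the loss it incurs. With side observations it also sees the losses of some other actions (Wu et al., 2015). In partial monitoring it sees only a signal related to them (Bartók et al., 2014).

In medical testing, screening and crowd-sourcing, the learner may see predictions but never learn which were correct. The tests are often arranged in a cascade of increasing cost, and the learner decides where to stop. This is the USS problem. Hanawal et al. (2017) showed that disagreements between tests identify the best stage under strong dominance. Verma et al. (2019) gave an upper confidence bound algorithm under weak dominance, whose regret bound has one logarithmic term for each arm after the optimal one.

Verma, Hanawal and Hemachandra (2020) proposed USS-TS. It samples each disagreement probability from a Beta posterior and stops at the first arm that no later arm beats. They bound its regret by assuming that the sampled comparisons are transitive. They leave two problems open: using the side observations of the cascade, and selecting subsets when there is no cascade.

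Other analyses do not settle whether USS-TS works. Gopalan et al. (2014) treat exact posteriors on finite classes, and Tsuchiya et al. (2020) treat strongly locally observable Gaussian games. Thompson Sampling can fail in general partial monitoring (Lattimore and Szepesvári, 2019). It can also start exponentially slowly when several samples must be optimistic together (Russo et al., 2018; Zhang and Combes, 2021). In USS-TS this last effect turns out to be permanent, and it changes the power of $T$ on a fixed instance.

Our contributions are as follows.

- We find the almost sure growth rate of the regret of USS-TS for any number of arms (Theorem 1). Under strong dominance it is polynomial whenever some arm after the optimal one is better than the last arm.
- We give a variational lower bound on the exponent of its expected regret, which is exact for three arms (Theorem 2). The expected regret can be polynomial even when the regret is almost surely bounded.
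- We give an algorithm, USS-KO, with an exact logarithmic constant that uses the side observations (Theorem 3). Its worst-case regret under strong dominance is $O(\sqrt{KT}\ln T)$ (Theorem 4).
- We extend the logarithmic guarantee to subset selection, with a leading term that contains no sum over subsets (Theorem 5).

## 2 Problem Setting

There are $K\ge2$ arms. In each round a binary vector $(Y,Y^1,\dots,Y^K)$ is drawn independently from an unknown law. The learner picks $I_t$ before seeing this vector, and then observes $Y^1,\dots,Y^{I_t}$. The label $Y$ stays hidden.

Arm $i$ has known cumulative cost $C_i$, error rate $\gamma_i=\mathbb P(Y^i\ne Y)$ and loss $\ell_i=\gamma_i+C_i$. For $i<j$ put
$$c_{ij}=C_j-C_i,\qquad p_{ij}=\mathbb P(Y^i\ne Y^j).$$
We assume $0<c_{ij}<1$. An arm with extra cost at least one could never improve on arm 1.

Let $i^\star$ be the largest minimizer of $\ell_i$, and let $\Delta_j=\ell_j-\ell_{i^\star}$. Let $N_j(T)$ count the plays of arm $j$, and put $n_j(T)=\sum_{l\ge j}N_l(T)$. The pair $i<j$ has thus been observed $n_j(T)$ times after $T$ rounds. The regret is the random variable
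$$R_T=\sum_j\Delta_jN_j(T).$$

We write $\mathbb P_t$ for probability given the history before round $t$. The Bernoulli relative entropy is $d(x,y)$, and $d_+(x,y)=d(x,y)\mathbf 1\{x<y\}$. The notation $a_T\sim b_T$ means $a_T/b_T\to1$.

## 3 Conditions for Logarithmic Regret

**Definition 1** (Hanawal et al., 2017; Verma et al., 2019). *Strong dominance* (SD) holds if $Y^i=Y$ implies $Y^j=Y$ for all $j>i$. *Weak dominance* (WD) holds if $p_{i^\star j}<c_{i^\star j}$ for all $j>i^\star$.

Under SD we have $p_{ij}=\gamma_i-\gamma_j$, so WD holds. In every instance $p_{ij}\ge|\gamma_i-\gamma_j|$, which gives
$$p_{ji^\star}\ge c_{ji^\star}+\Delta_j\qquad(j<i^\star).\tag{1}$$
We call an instance *regular* if it satisfies WD, has a unique optimal arm, and has $p_{ij}\ne c_{ij}$ for all $i<j$.

**Definition 2.** Arm $i$ is *stable* if $p_{ij}<c_{ij}$ for all $j>i$. Let $b_1<\dots<b_m=K$ be the stable arms. If $m\ge2$, define
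$$\delta_r=\min_{l>b_{m-1}}d(p_{b_rl},c_{b_rl})\quad(r<m),\qquad G=\sum_{r<m}\delta_r,\qquad \alpha=1-\frac{\delta_1}{G}.$$

On a regular instance, (1) and WD give $b_1=i^\star$. This is the selection principle behind USS-TS. Its regret depends on the other stable arms as well. Note that $\alpha>0$ exactly when $m\ge3$.

## 4 Regret of USS-TS

### 4.1 Algorithm: USS-TS

Suppose that the pair $i<j$ has shown $s$ disagreements in $n$ observations. Its empirical mean is $\hat p_{ij}=s/n$, taken to be zero if $n=0$. Its sample is $\tilde p_{ij}\sim\mathrm{Beta}(s+1,n-s+1)$. Given the history, the samples of different pairs are independent.

We say that $j$ *beats* $i$ if $\tilde p_{ij}\ge c_{ij}$, and write $q_{ij}(t)$ for the conditional probability of this event.

> **USS-TS.** In each round, play the first arm $i$ that no $j>i$ beats. Update all observed pairs.

**Remark 1.** Let $K\ge3$. In every round there is positive probability that 2 does not beat 1, 3 does not beat 2, and 3 beats 1. So no instance makes the sampled comparisons transitive. If transitivity is read instead as a condition on the true probabilities, then regular SD instances satisfy it, and all the examples in Section 6 are of this kind.

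### 4.2 Analysis

**Fact 1** (Lévy; Williams, 1991, Theorem 12.15). For adapted events $A_t$, the following holds almost surely. If $\sum_t\mathbb P_t(A_t)<\infty$, then finitely many $A_t$ occur. Otherwise $\sum_{t\le T}\mathbf 1_{A_t}\sim\sum_{t\le T}\mathbb P_t(A_t)$.

The next three lemmas are proved in Appendix A.

**Lemma 1.** Let $0<c<1$, $x=s/n$ and $q=\mathbb P(\mathrm{Beta}(s+1,n-s+1)\ge c)$. Then
$$\frac{1-c}{n+1}e^{-nd_+(x,c)}\le q\le e^{-nd_+(x,c)}.$$
If $x\ge c$, then also $1-q\le e^{-nd(x,c)}$.

Now fix a pair with $\xi=|p_{ij}-c_{ij}|>0$. Call an estimate *wrong* if it lies on the other side of $c_{ij}$ from $p_{ij}$, where $c_{ij}$ itself counts as above. Let $O_t$ be the event that the pair is observed in round $t$. Let $r_t=\mathbb P_t(\tilde p_{ij}\text{ is not wrong})$, and let $r^{(n)}$ be its value after $n$ observations.

**Lemma 2.** Under any policy:

(a) $\mathbb E[1-r^{(n)}]\le2e^{-n\xi^2/2}$.

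(b) The number of rounds in which $O_t$ holds and $\hat p_{ij}$ is wrong has finite mean.

(c) The number of rounds $t\le T$ in which $O_t$ holds and $\tilde p_{ij}$ is wrong is at most $2\xi^{-2}\ln T+W_T$, where $W_T\ge0$ and $\sup_T\mathbb EW_T<\infty$.

(d) If $\mathbb P_t(A_t)\le(1/r_t-1)\mathbb P_t(O_t)$ for all $t$, then $\sum_t\mathbb P(A_t)\le M\xi^{-2}\ln(2/\xi)$ for a universal constant $M$.

**Lemma 3.** Let $J_t\in\{0,\dots,k\}$ be adapted, let $u_j(T)=\#\{t\le T:J_t\ge j\}$, and let $a_1,\dots,a_k>0$. Suppose that almost surely, for every $\varepsilon>0$, every $j\ge1$ and all large $t$,
$$\mathbb P_t(J_t\ge j)\ge e^{-(a_j+\varepsilon)u_j(t-1)},\qquad \mathbb P_t(J_t=j)\le e^{-(a_j-\varepsilon)u_j(t-1)}.$$
Then $u_j(T)/\ln T\to\max_{l\ge j}1/a_l$ almost surely.

Having reached arm $i<K$, USS-TS continues with probability $\pi_i(t)=1-\prod_{j>i}(1-q_{ij}(t))$. Different arms use different samples, so
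$$\max_{j>i}q_{ij}\le\pi_i\le\sum_{j>i}q_{ij},\qquad \mathbb P_t(I_t\ge k)=\prod_{i<k}\pi_i(t).\tag{2}$$
The next lemma allows arbitrary outputs, because we will also use it after a change of measure.

**Lemma 4.** Run USS-TS on any adapted output process. The following hold almost surely.

(a) $n_K\to\infty$. If $\pi_i(t)$ tends to 0 or to 1, then $n_{i+1}/n_i$ has the same limit.

(b) Suppose that each $\hat p_{ij}$ converges almost surely to a constant $p_{ij}\ne c_{ij}$, and apply Definition 2 to these constants. Then $n_{b_1}\sim T$. If $m\ge2$, then $n_{b_1+1}\sim N_{b_2}$ and
$$N_K(T)\sim\frac{\ln T}{G},\qquad N_{b_r}(T)=T^{(\delta_r+\dots+\delta_{m-1})/G+o(1)}\quad(r<m).$$

*Proof.* (a) By (2), $\mathbb P_t(I_t=K)\ge\prod_{i<K}q_{iK}(t)$. This bound is positive and changes only when arm $K$ is played. Fact 1 therefore rules out a last play of $K$. It then gives $n_k(T)\sim\sum_{t\le T}\prod_{i<k}\pi_i(t)$ for every $k$. Comparing the sums for $k=i$ and $k=i+1$ proves the second claim.

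(b) By Lemma 1, $\pi_i\to1$ if $i$ is unstable, and $\pi_i\to0$ if $i<K$ is stable. Part (a) now gives:

- $n_{b_1}\sim T$;
- $n_l\sim n_{b_r}$ for $b_{r-1}<l\le b_r$;
- $N_{b_r}\sim n_{b_r}$ for every $r$.

Let $m\ge2$. Then $n_l\sim n_K$ for $l>b_{m-1}$, whereas $n_l/n_K\to\infty$ for $l\le b_{m-1}$.

Fix $r<m$. For $l>b_r$, Lemma 1 gives
$$q_{b_rl}=\exp\{-n_l(d(p_{b_rl},c_{b_rl})+o(1))\},$$
and each of these divergences is positive. In (2), the terms with $l\le b_{m-1}$ are therefore negligible. Hence
$$\pi_{b_r}=e^{-n_K(\delta_r+o(1))},\qquad \mathbb P_t(I_t=K)=e^{-n_K(G+o(1))}.$$
Lemma 3 with $k=1$ yields $n_K\sim\ln T/G$. Substituting this into (2) gives
$$\mathbb P_t(I_t\ge b_r)=t^{-(\delta_1+\dots+\delta_{r-1})/G+o(1)}.$$
Summing over $t$ and applying Fact 1 completes the proof. ∎

**Theorem 1 (Almost Sure Regret).** On every regular instance, the regret of USS-TS satisfies, almost surely,
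$$R_T=\begin{cases}O(1)&\text{if }m=1,\\[2pt] (\Delta_K/\delta_1+o(1))\ln T&\text{if }m=2,\\[2pt] T^{\alpha+o(1)}&\text{if }m\ge3.\end{cases}$$
In the last case $\mathbb ER_T\ge T^{\alpha-o(1)}$.

*Proof.* By Lemma 4(a) and the strong law, $\hat p_{ij}\to p_{ij}$. So Lemma 4(b) applies, with $b_1=i^\star$.

Since $n_{i^\star}(t)\sim t$, inequality (1) and Lemma 1 show that $\mathbb P_t(I_t<i^\star)\le\sum_{j<i^\star}(1-q_{ji^\star})$ is summable. Arms before $i^\star$ are thus played finitely often. This settles $m=1$. For $m\ge2$ we get $R_T\sim\Delta_{b_2}N_{b_2}(T)$, and Lemma 4(b) gives the rates. The bound on the mean follows because $R_T\ge0$. ∎

The cause of the polynomial rate is as follows. Doubt about a late arm makes USS-TS leave $i^\star$. It then usually stops at the next stable arm, where that doubt cannot be resolved.

Unlikely histories can make the expected regret larger still. Let $\mu$ be the law of $(Y^1,\dots,Y^K)$, and let
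$$\mathcal B'=\{i<K:\ p_{ij}<c_{ij}\text{ whenever }i<j<K\}.$$
For a law $\nu\ll\mu$, put $g_i(\nu)=d_+(\nu(Y^i\ne Y^K),c_{iK})$ for $i<K$, and $g_K(\nu)=0$. Define
$$\beta=\max\left\{0,\ \sup_{\nu\ll\mu:\ g_{K-1}(\nu)>0}\left(1-\frac{\mathrm{KL}(\nu\|\mu)+g_{i^\star}(\nu)}{\sum_{i\in\mathcal B'}g_i(\nu)}\right)\right\}.$$

**Theorem 2 (Expected Regret).** On every regular instance, USS-TS has $\mathbb ER_T\ge T^{\beta-o(1)}$. If $K=3$, then $\mathbb ER_T=T^{\beta+o(1)}$.

The proof is in Appendix B.

## 5 Thompson Sampling based Algorithms with Logarithmic Regret

### 5.1 Algorithm: USS-KO

We make sure that a sample which causes exploration also causes its own pair to be observed. The algorithm runs a knockout on the empirical means, keeping a current *holder* $h$. The samples decide how far down the cascade to go.

> **USS-KO.** In each round:
> 1. Set $h=1$ and $I_t=1$.
> 2. For $j=2,\dots,K$:
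>    - Draw $\tilde p_{hj}$.
>    - If $\max\{\tilde p_{hj},\hat p_{hj}\}\ge c_{hj}$, set $I_t=j$.
>    - If $\hat p_{hj}\ge c_{hj}$, set $h=j$.
> 3. Play $I_t$ and update all observed pairs.

It uses $K-1$ samples per round and has no parameters. The idea of testing challengers against an empirical leader comes from unimodal and dueling bandits (Combes and Proutiere, 2014; Komiyama et al., 2015; Paladino et al., 2017). Taking the larger of a sample and a mean is due to May et al. (2012).

### 5.2 Analysis

For $j>i^\star$, put $d_j=d(p_{i^\star j},c_{i^\star j})$ and $x_j=\max_{l\ge j}1/d_l$. Set $x_{K+1}=0$.

**Theorem 3 (Problem Dependent Regret).** Assume WD and a unique optimal arm. Under USS-KO, almost surely and in mean,
$$\frac{n_j(T)}{\ln T}\to x_j\quad(j>i^\star),\qquad \frac{R_T}{\ln T}\to\Lambda:=\sum_{j>i^\star}\Delta_j(x_j-x_{j+1}).$$
If $i^\star=K$, the expected regret is bounded.

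*Proof.* Call a round *good* if the final holder is $i^\star$. This is determined by the history. We first show that the number of other rounds has finite mean.

If $i^\star>1$, let $h_t$ be the holder when the turn of $i^\star$ begins. On $\{h_t=h\}$ we have $\mathbb P_t(I_t\ge i^\star)\ge q_{hi^\star}$. Lemma 2(d) and (1) give
$$\sum_t\mathbb P(h_t=h,\ I_t<i^\star)\le M\Delta_h^{-2}\ln(2/\Delta_h).\tag{3}$$
In any remaining round that is not good, one of two things happens:

- $\hat p_{h_ti^\star}$ is wrong and $I_t\ge i^\star$;
- some $k>i^\star$ replaces $i^\star$, so $\hat p_{i^\star k}$ is wrong and $I_t\ge k$.

In both cases the pair concerned is observed, so Lemma 2(b) applies. This proves the claim, and settles the case $i^\star=K$.

In a good round, $I_t$ is the last arm that beats $i^\star$, or $i^\star$ if there is none. Thus for $j>i^\star$,
$$\mathbb P_t(I_t=j)\le q_{i^\star j}(t)\le\mathbb P_t(I_t\ge j).$$
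As in Lemma 4(a), this forces $n_j\to\infty$. Lemma 1 then gives $q_{i^\star j}=e^{-n_j(d_j+o(1))}$. Lemma 3 with $J_t=\max\{I_t-i^\star,0\}$ proves the almost sure limits.

Every suboptimal play in a good round observes a pair whose sample was wrong. By Lemma 2(c), the total number of suboptimal plays is at most a constant times $\ln T$, plus a nonnegative variable of bounded mean. So the limits also hold in mean. ∎

Since $x_j-x_{j+1}\le1/d_j$,
$$\Lambda\le\min\left\{\sum_{j>i^\star}\frac{\Delta_j}{d_j},\ \frac{\max_j\Delta_j}{\min_{j>i^\star}d_j}\right\}.$$
The first expression is the constant stated by Verma et al. (2020) under transitivity. The second shows the gain from side observations, as it has no sum over arms.

**Theorem 4 (Problem Independent Bound).** On every SD instance and for every $T\ge2$, USS-KO has $\mathbb ER_T=O(\sqrt{KT}\ln T)$, with a universal constant.

The proof is in Appendix B.

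**Discussion on optimality.** For every $K$ there are instances on which USS-KO minimizes the use of all later sensors simultaneously. Call a policy *consistent* if $\mathbb ER_T=o(T^a)$ for all $a>0$ on every WD instance with the given costs.

**Proposition 1.** Suppose that $Y^1$ and the indicators $D_j=\mathbf 1\{Y^1\ne Y^j\}$, $j\ge2$, are mutually independent. Suppose also that $p_{1j}<c_{1j}-2c_{1,j-1}$ for all $j\ge2$, where $c_{11}=0$. Then every consistent policy satisfies
$$\liminf_T\frac{\mathbb En_j(T)}{\ln T}\ge x_j\quad(j\ge2),\qquad\liminf_T\frac{\mathbb ER_T}{\ln T}\ge\Lambda.$$

*Proof.* The hypotheses give WD, and arm 1 is the unique optimum. Fix $j\ge2$ and a small $\eta>0$. Form a new instance by raising the mean of $D_j$ to $c_{1j}+\eta$ and setting $Y=Y^j$. The triangle inequality gives
$$p'_{lj}\ge c_{1j}+\eta-p_{1l}>c_{lj}\quad(l<j),\qquad p'_{jk}\le c_{1j}+\eta+p_{1k}<c_{jk}\quad(k>j).$$
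So the new instance satisfies WD and has unique optimum $j$.

Only plays of arms $l\ge j$ distinguish the two instances. The chain rule and data processing, as in Garivier et al. (2019), give
$$\mathbb En_j(T)\,d(p_{1j},c_{1j}+\eta)\ge d(\mathbb EN_1/T,\ \mathbb E'N_1/T)\ge(1-o(1))\ln T.$$
The last step uses consistency. Let $\eta\to0$, and use $n_j\ge n_l$ for $l\ge j$, to get the first claim.

The gaps increase, because $\Delta_j\ge c_{1j}-p_{1j}>2c_{1,j-1}\ge\Delta_{j-1}$. The second claim now follows from $R_T=\sum_{j\ge2}(\Delta_j-\Delta_{j-1})n_j(T)$. ∎

**Remark 2.** Verma et al. (2020) also state a worst-case bound $\tilde O(T^{2/3})$ under WD. Neither USS-TS nor USS-KO has this property. Appendix B gives a lower bound $\Omega(T/\ln T)$ with two arms, where transitivity plays no role.

### 5.3 Selecting Subsets

Now let each arm $i$ be a set $S_i$ of sensors with its own prediction $Y^i$. Sensors have positive costs, $C_i$ is the total cost of $S_i$, and the family is closed under unions. Playing $k$ reveals $Y^i$ whenever $S_i\subseteq S_k$.

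We index the arms by cost, and keep the assumption $0<c_{ij}<1$ and the definition of WD. Pair quantities are now read symmetrically in $i,j$. An estimate of $p_{ij}$ *favours* the costlier arm if it is at least $c_{ij}$, and the cheaper arm otherwise.

The following algorithm builds its own cascade, placing the hardest comparisons first.

> **Subset-TS.** In each round:
> 1. If the empirical means favour no arm against all others, play $K$. Otherwise let $h$ be that arm and continue.
> 2. For each $j$ with $S_j\not\subseteq S_h$, draw $\tilde p_{hj}$ and compute $\hat d_j=d(\hat p_{hj},c_{hj})$.
> 3. If all these samples favour $h$, play $h$. Otherwise let $D$ be the largest $\hat d_j$ among arms $j$ favoured by their sample, and play $S_h\cup\bigcup_{j:\hat d_j\le D}S_j$.
>
> Update all observed pairs after each play.

**Theorem 5 (Subset Selection).** Assume WD and a unique optimal arm. Let $\mathcal J=\{j:S_j\not\subseteq S_{i^\star}\}$, and suppose that the numbers $d_j=d(p_{i^\star j},c_{i^\star j})$, $j\in\mathcal J$, are distinct. Then Subset-TS uses each sensor $s\in S_K\setminus S_{i^\star}$
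$$(1+o(1))\max_{j:\,s\in S_j}\frac{\ln T}{d_j}$$
times, almost surely and in mean. Moreover,
$$\mathbb ER_T\le(1+o(1))\frac{\max_j\Delta_j}{\min_{j\in\mathcal J}d_j}\ln T.$$
If $\mathcal J$ is empty, the expected regret is bounded.

The proof is in Appendix B.

## 6 Examples

The following instances are regular and satisfy SD. All rates come from the theorems above, not from simulation.

**Perfect sensors.** Let every $Y^i$ equal $Y$, and let each stage add cost $c$. All arms are stable, and $\delta_r=-\ln(1-(K-r)c)$. Hence $\alpha\to1-2/K$ as $c\to0$. For USS-KO, $\Lambda=\sum_{j\ge2}c/d_j\le1+\ln K$.

**Three arms.** Let $Y^2=Y^3=Y$, $\gamma_1=\frac12-\varepsilon$, $c_{12}=\frac12$ and $c_{23}=\varepsilon$. Then $\delta_1=d(\frac12-\varepsilon,\frac12+\varepsilon)=O(\varepsilon^2)$ and $\delta_2\ge\varepsilon$. Hence $\alpha=1-O(\varepsilon)$.

**Last arm optimal.** Let $Y^1=\dots=Y^{K-1}$, $Y^K=Y$ and $\gamma_1=\frac12$. Let the last stage add cost $\frac12-2\varepsilon$, and let each other stage add $\varepsilon/K$. Here $m=1$. Taking $\nu$ to be $\mu$ conditioned on all outputs agreeing gives
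$$\beta\ge1-\frac{\ln2}{-(K-1)\ln(\frac12+2\varepsilon)},$$
which tends to $1-1/(K-1)$ as $\varepsilon\to0$.

| Instance ($K\ge3$, small $c$ or $\varepsilon$) | Regret of USS-TS | Expected regret of USS-KO |
|---|---|---|
| Perfect sensors | exponent near $1-2/K$ | at most $(1+\ln K+o(1))\ln T$ |
| Three arms | exponent near 1 | $O(\ln T)$ |
| Last arm optimal | bounded almost surely, polynomial in mean | bounded |

## 7 Conclusion

On regular instances, the stable arms determine the almost sure regret of USS-TS. A single stable arm strictly between the optimal arm and the last arm makes it polynomial. Observing the comparison that caused each exploration restores logarithmic regret, for cascades and for subsets.

Two questions remain open here. For $K>3$ we have only the lower bounds of Theorems 1 and 2 on the exponent of the expected regret of USS-TS. Also, we proved $\Lambda$ optimal only on the family in Proposition 1. On other instances, a policy that uses the joint law of the outputs may do better.

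# Supplementary Material

## A Useful Results

**Proof of Lemma 1.** The Beta–Binomial identity gives $q=\mathbb P(\mathrm{Bin}(n+1,c)\le s)$. With $X\sim\mathrm{Bin}(n,c)$, it follows that
$$(1-c)\,\mathbb P(X\le s)\le q\le\mathbb P(X\le s),\qquad 1-q\le\mathbb P(X\ge s).\tag{4}$$
Chernoff's inequality gives both upper bounds.

For the lower bound, $s$ is a mode of $\mathrm{Bin}(n,x)$, so it has mass at least $1/(n+1)$ under that law. If $x<c$, then $\mathbb P(X=s)$ equals this mass times $e^{-nd(x,c)}$. If $x\ge c$, then $\mathbb P(X\le s)\ge\mathbb P(\mathrm{Bin}(n,x)\le s)\ge1/(n+1)$. ∎

**Fact 2** (Agrawal and Goyal, 2013, Lemma 2). In Lemma 1, let $s\sim\mathrm{Bin}(n,p)$ with $\xi=p-c>0$. Then $\mathbb E[1/q-1]\le3/\xi$ for $n<8/\xi$. For $n\ge8/\xi$, it is at most a universal constant times
$$e^{-n\xi^2/2}+\frac{e^{-nd(c,p)}}{(n+1)\xi^2}+\frac1{e^{n\xi^2/4}-1}.$$

**Proof of Lemma 2.** The decision to observe a pair is made before the current outputs are seen. Its observed disagreement indicators are therefore i.i.d. If there are only finitely many, extend them by independent copies. Exchanging agreements and disagreements if necessary, assume $p_{ij}>c_{ij}$.

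(a) By Hoeffding's inequality, $\hat p_{ij}\ge c_{ij}+\xi/2$ except with probability $e^{-n\xi^2/2}$. When this holds, Lemma 1 and Pinsker's inequality give $1-r^{(n)}\le e^{-n\xi^2/2}$.

(b) For each $n$, at most one round with $O_t$ starts with $n$ observations. So the mean is at most $\sum_{n\ge0}e^{-2n\xi^2}$.

(c) Put $L=\lceil2\xi^{-2}\ln T\rceil$. At most $L$ of the counted rounds start with fewer than $L$ observations. By (a), the expected number of the others is at most
$$T\sum_{n\ge L}2e^{-n\xi^2/2}\le\frac{2}{1-e^{-\xi^2/2}}.$$

(d) We have
$$\sum_t\mathbb P(A_t)\le\mathbb E\sum_t(1/r_t-1)\mathbf 1_{O_t}\le\sum_{n\ge0}\mathbb E[1/r^{(n)}-1].$$
Apply Fact 2, using $d(c,p)\ge2\xi^2$. The terms with $n<8/\xi$ sum to $O(\xi^{-2})$. Each remaining term is $O\big(e^{-n\xi^2/8}/(n\xi^2)\big)$, and these sum to $O(\xi^{-2}\ln(2/\xi))$. ∎

**Proof of Lemma 3.** Put $y_j=\max_{l\ge j}1/a_l$, and fix a small $\varepsilon>0$.

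Suppose that $u_l(T)\le(1-\varepsilon)\ln T/(a_l+\varepsilon)$ for infinitely many $T$. For those $T$,
$$\sum_{t\le T}\mathbb P_t(J_t\ge l)\ge(T-O(1))T^{\varepsilon-1},$$
which contradicts Fact 1. Since $u_j\ge u_l$ for $l\ge j$, letting $\varepsilon\to0$ gives $\liminf u_j/\ln T\ge y_j$.

For the upper bound, use backward induction, starting from $u_{k+1}=0$ and $y_{k+1}=0$. The events
$$\{J_t=j,\ u_j(t-1)\ge(1+\varepsilon)\ln t/(a_j-\varepsilon)\}$$
eventually have conditional probability at most $t^{-1-\varepsilon}$. So finitely many of them occur.

If $J_t=j$ only finitely often, then $u_j=u_{j+1}+O(1)$ and the bound follows. Otherwise let $\tau\le T$ be the last round with $J_\tau=j$. For large $T$,
$$\begin{aligned}u_j(T)&=u_j(\tau)+u_{j+1}(T)-u_{j+1}(\tau)\\&\le\frac{1+\varepsilon}{a_j-\varepsilon}\ln\tau+y_{j+1}(\ln T-\ln\tau)+o(\ln T).\end{aligned}$$
Letting $\varepsilon\to0$ gives $\limsup u_j/\ln T\le y_j$. ∎

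## B Remaining Proofs from Sections 4 and 5

### Proof of Theorem 2

*Lower bound.* Since $\mathbb ER_1>0$, the case $\beta=0$ is immediate. Otherwise fix $\nu\ll\mu$ with $g_{K-1}(\nu)>0$. Mixing in an arbitrarily small amount of $\mu$, we may assume by continuity that $\nu(Y^i\ne Y^K)\ne c_{iK}$ for all $i<K$.

Let $\mathbb P^\nu$ be the process in which outputs are drawn from $\nu$ when $I_t=K$, and from $\mu$ otherwise. Under $\mathbb P^\nu$, Lemma 4(a) and the strong law give $\hat p_{iK}\to\nu(Y^i\ne Y^K)$. Thus $\pi_{K-1}\to0$ and $n_K=o(n_{K-1})$. For $j<K$, the observations drawn from $\nu$ are then a vanishing fraction of the total, so $\hat p_{ij}\to p_{ij}$.

Apply Lemma 4(b) to these limits. The stable arms below $K$ are the $i\in\mathcal B'$ with $g_i(\nu)>0$, and they include $K-1$. Hence $G=\sum_{i\in\mathcal B'}g_i(\nu)$ and $n_K\sim\ln T/G$. There are two cases.

- If $g_{i^\star}(\nu)=0$, the first stable arm is not $i^\star$, and it is played $T^{1-o(1)}$ times.
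- If $g_{i^\star}(\nu)>0$, the first stable arm is $i^\star$ by (1) and WD. The next is played $T^{1-g_{i^\star}(\nu)/G+o(1)}$ times.

In both cases $R_T$, computed with the original gaps, is at least $T^{1-g_{i^\star}(\nu)/G-o(1)}$ almost surely under $\mathbb P^\nu$.

By the strong law, the log-likelihood ratio of the first $T$ rounds is $L_T=n_K(\mathrm{KL}(\nu\|\mu)+o(1))$. Therefore
$$\mathbb ER_T\ge\mathbb E^\nu[R_Te^{-L_T}]\ge T^{1-(\mathrm{KL}(\nu\|\mu)+g_{i^\star}(\nu))/G-o(1)}.$$
Take the supremum over $\nu$.

*Upper bound for $K=3$.* Let $U_n$ and $V_n$ be the values of $q_{13}$ and $q_{23}$ after $n$ plays of arm 3. The empirical law of those $n$ output vectors takes at most $(n+1)^8$ values. It equals a given $\nu$ with probability at most $e^{-n\mathrm{KL}(\nu\|\mu)}$ (Cover and Thomas, 2006, Chapter 11).

**Case 1: $i^\star=1$.** A suboptimal play requires that 2 or 3 beats 1. Whenever 2 beats 1, that pair is observed. By Lemma 2(c), this happens $O(\ln T)$ times in expectation.

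While $n_3=n$, arm 3 beats 1 with probability $U_n$ per round. Each time it does, arm 3 is played with probability $V_n$. The expected number of these rounds is therefore at most
$$\mathbb E\min\{TU_n,1/V_n\}\le T^\beta\,\mathbb E[U_n^\beta V_n^{-(1-\beta)}].$$
Every $\nu\ll\mu$ satisfies $(1-\beta)g_2-\beta g_1\le\mathrm{KL}(\nu\|\mu)$. This follows from the definition of $\beta$ when $g_2>0$, and is trivial otherwise. By Lemma 1 and the bound on empirical laws, the last expectation is $O((n+1)^9)$.

Use this estimate for $n\le A\ln T$, where $A$ is a large constant. For larger $n$, Lemma 2(a) gives $\sum_{n>A\ln T}T\,\mathbb EU_n=O(1)$. The total is $T^{\beta+o(1)}$.

**Case 2: $i^\star=3$ and $p_{12}<c_{12}$.** While $n_3=n$, arm 3 is played with probability at least $U_nV_n$ per round. The expected number of suboptimal plays in this period is at most
$$\mathbb E\min\{T,1/(U_nV_n)\}\le T^\beta\,\mathbb E[(U_nV_n)^{-(1-\beta)}].$$
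Here $(1-\beta)(g_1+g_2)\le\mathrm{KL}(\nu\|\mu)$ for every $\nu\ll\mu$. When $g_2>0$, this follows from the definition of $\beta$. When $g_2=0$, it follows from $p_{13}>c_{13}$ and data processing. So the expectation is again $O((n+1)^9)$.

For $n>A\ln T$, use instead the bound $T\,\mathbb E[1-U_nV_n]$. These terms sum to $O(1)$ by Lemma 2(a).

**Case 3: $p_{12}>c_{12}$.** Lemma 2(d) for the pair $(1,2)$ shows that $\mathbb EN_1$ is bounded. If $i^\star=3$, then $\mathbb P_t(I_t=2)=(1/q_{23}-1)\mathbb P_t(I_t=3)$, so $\mathbb EN_2$ is bounded too. If $i^\star=2$, Lemma 2(c) gives $\mathbb EN_3=O(\ln T)$.

By (1), $i^\star=2$ implies $p_{12}>c_{12}$. So the three cases are exhaustive. ∎

### Proof of Theorem 4

All gaps are at most 2, so we may assume $K\le T$. Put
$$w_j(t)^2=\frac{32\ln T}{n_j(t-1)+1}.$$

Chernoff's inequality, Lemma 1 and a union bound show the following, except with probability $2/T$. For all pairs and all $t\le T$, both $n_j\,d(\hat p_{ij},p_{ij})$ and $n_j\,d(\hat p_{ij},\tilde p_{ij})$ are at most $4\ln T$. The exceptional event contributes at most 4 to the expected regret.

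Outside it, the inequality $d(x,y)\ge(\sqrt x-\sqrt y)^2$ puts both $\sqrt{\hat p_{ij}}$ and $\sqrt{\tilde p_{ij}}$ within $w_j$ of $\sqrt{p_{ij}}$. This is trivial when $n_j=0$. So both estimates are within
$$e_{ij}=2w_j\sqrt{p_{ij}}+w_j^2$$
of $p_{ij}$. Under SD, $\ell_j-\ell_h=c_{hj}-p_{hj}$. Thus at the turn of $j$ against holder $h$:

- if the algorithm sets $I_t=j$, then $\ell_j-\ell_h\le e_{hj}$;
- if $j$ does not become the holder, then $\ell_h-\ell_j\le e_{hj}$.

Suppose that $I_t>i^\star$. If $i^\star$ did not become the holder, apply the second inequality at its turn. Then apply the first at each later change of holder before the turn of $I_t$, and at that turn itself. This bounds $\Delta_{I_t}$ by a sum of terms $e_{hj}$ with distinct $j\le I_t$. The corresponding $p_{hj}$ sum to at most 2, because those from the first inequality telescope as differences $\gamma_h-\gamma_j$.

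Suppose that $I_t<i^\star$. Then either $I_t=h_t$, or the first inequality gives $\Delta_{I_t}\le\Delta_{h_t}+e_{h_tI_t}$.

Put $Z_t=\sum_{j\le I_t}w_j(t)^2$. In both cases, Cauchy–Schwarz bounds the sum of the error terms by $2\sqrt{2Z_t}+Z_t$. Since $\Delta_{I_t}\le2$, it follows that
$$\Delta_{I_t}\le4\sqrt{Z_t}+\Delta_{h_t}\mathbf 1\{I_t<i^\star\}.$$

The count $n_j$ increases whenever $j\le I_t$. So $\sum_tZ_t\le32K\ln T\,(1+\ln T)$, and $\sum_t\sqrt{Z_t}=O(\sqrt{KT}\ln T)$.

In the second term, holders with $\Delta_h\le\sqrt{K/T}$ contribute at most $\sqrt{KT}$. For the others use (3), whose proof needs only $\Delta_h>0$. They contribute $O(K\sqrt{T/K}\ln T)$ in expectation. ∎

### Proof of Theorem 5

By WD and (1), the true probabilities favour $i^\star$ against every other arm. Call a round *good* if $h=i^\star$.

If step 1 finds no arm, then some $\hat p_{i^\star j}$ is wrong and all pairs are observed. If it finds $h\ne i^\star$, then $\hat p_{hi^\star}$ is wrong. That pair is observed whenever its sample favours $i^\star$, and always if $S_{i^\star}\subseteq S_h$. Lemma 2(b) bounds the rounds in which the wrong pair is observed, and Lemma 2(d) bounds the rest. So the number of rounds that are not good has finite mean. This settles the case $\mathcal J=\emptyset$.

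As in Lemma 4(a), every pair $(i^\star,j)$ with $j\in\mathcal J$ is observed infinitely often. Hence $\hat d_j\to d_j$, and the order used in step 3 is eventually the true order.

Add the sets $S_j$, $j\in\mathcal J$, to $S_{i^\star}$ in increasing order of $d_j$. Let
$$S_{i^\star}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k$$
be the distinct unions obtained. Let $j_l$ be the arm whose addition first produces $F_l$, and put $a_l=d_{j_l}$. Let $J_t$ be the largest $l$ such that the played set contains $F_l$, or zero if there is none. Eventually the played set equals $F_{J_t}$.

We check the hypotheses of Lemma 3 for large $t$.

- The pair $(i^\star,j_l)$ has $u_l+O(1)$ observations, and a sample favouring $j_l$ forces $J_t\ge l$.
- The event $J_t=l$ requires a sample favouring some $j$ with $S_j\subseteq F_l$ and $d_j\ge a_l$. Each such pair has at least $u_l$ observations.

Lemma 1 now gives both hypotheses. For $j<i^\star$, apply it with agreements and disagreements exchanged. Since the $a_l$ increase, we get $u_l\sim\ln T/a_l$.

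A sensor $s$ first enters at the level $l$ with $a_l=\min_{j:\,s\in S_j}d_j$. The number of suboptimal plays is $u_1+O(1)$. This gives the almost sure limits. Convergence in mean follows from Lemma 2(c), as in Theorem 3, and the regret bound follows from it. ∎

### Proof of Remark 2

Take $K=2$, $c_{12}=\frac12$ and $Y^1=Y$. First let $p_{12}=\frac12$. After $n$ plays of arm 2, both algorithms play it again with probability at least $q^{(n)}$ per round, where $q^{(n)}$ is the current value of $q_{12}$.

By (4), $2q^{(n)}$ is at least the distribution function of the disagreement count, evaluated at that count. So $\mathbb P(q^{(n)}\le u)\le2u$. The wait for the next play of arm 2, truncated at $T$, therefore has mean at most
$$\mathbb E\min\{T,1/q^{(n)}\}\le2+2\ln T.$$
By Markov's inequality, arm 2 is played at least $\lfloor T/(4+4\ln T)\rfloor$ times with probability at least $\frac12$.

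For fixed $T$, $\mathbb EN_2(T)$ is continuous in $p_{12}$. Taking $p_{12}$ slightly below $\frac12$ gives a WD instance with $\Delta_2\ge\frac12$ and $\mathbb ER_T=\Omega(T/\ln T)$. ∎
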